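# A Square-Root Law for Locally Stable Grouped Satisfaction Paths in Markov Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-agent reinforcement learning (MARL), a grouped satisfaction path is a sequence of strategy profiles in which a group of agents stays put whenever all its members are best responding. In finite discounted Markov games, such paths to equilibrium exist for every grouping. This paper asks how large a group must be for a differentiable, memoryless rule to generate such paths and make a completely mixed equilibrium locally exponentially stable. Singleton groups never suffice. Suppose that there are $n$ players, $m+1$ actions per player and $|X|$ states, that $c\ge2$ players form a group, and that the rest run projected $Q$-ascent with a common step size. If $n<c^2m|X|$, then for every transition kernel and almost all rewards the group can stabilize any completely mixed equilibrium, with doubly exponential convergence. If $n>c^2m|X|$, stabilization is impossible on a nonempty open set of games. The case of equality is left open.

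## KEYWORDS

Multi-agent reinforcement learning; Satisfaction path; Stability

## 1 INTRODUCTION

A MARL algorithm produces a path of joint strategy profiles. If agents who are best responding never move, the path is called a satisficing, or satisfaction, path [15]. Such paths lead from every profile to an equilibrium in finite normal-form games [14]. Fu, Huang, Wang and Wang [5] extended this to Markov games. Their device is a partition of the players into groups, where a group may move as soon as one member is unsatisfied.

These existence theorems choose each step by hand, and their conclusion is the same for every partition. A learning algorithm instead iterates a revision function, and mixed equilibria are notoriously unstable under such iteration [2, 7, 8]. A known remedy is to give the players auxiliary memory [10]. Toonsi and Shamma showed that memory can stabilize every regular completely mixed equilibrium of a normal-form game [12], and that one player's memory can suffice [11].

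This paper asks whether grouping can replace memory, and how large the group must be. For completely mixed equilibria and outsiders who run projected $Q$-ascent, the critical size is $\sqrt{n/(m|X|)}$, subject to a minimum of two players. Additional states therefore make a group more powerful.

The closest mathematical antecedents are in control theory. Wang [13] proved that static feedback can assign the spectrum of a generic linear system with $k$ inputs, $k$ outputs and dimension $d<k^2$. Byrnes and Anderson [1] showed that generic stabilizability requires $d\le k^2$. Neither theorem applies here, because the systems that arise from games form a null set. For example, with action-independent transitions they split into one subsystem per state. We borrow the method of linearizing at a feedback whose determinant vanishes identically [9, 13], and the use of Wronskians to exclude such feedbacks [3]. The new work is to construct both kinds of system inside the class of Markov games, with no loss in the threshold.

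## 2 PRELIMINARY

A Markov game is a tuple
$$G=(I,(S_i)_{i\in I},X,\rho,(g_i)_{i\in I},(\gamma_i)_{i\in I}).$$
There are $n=|I|\ge2$ players, each with $|S_i|=m+1\ge2$ actions. The state set $X$ is finite, $\rho(y\mid x,s)$ is the transition kernel, $g_i(x,s)$ is a reward, and $\gamma_i\in[0,1)$. Actions are identified with the vertices of the simplex $\Delta\subset\mathbb R^{m+1}$.

The set $\Pi$ of stationary profiles has dimension $d=nm|X|$. For $\pi\in\Pi$, let $V_i^\pi$ be the discounted value, and let $Q_i^\pi(x)\in\mathbb R^{m+1}$ have entries
$$Q_i^\pi(x,s_i)=\mathbb E_{s_{-i}\sim\pi_{-i}(x)}\Big[g_i(x,s)+\gamma_i\sum_y\rho(y\mid x,s)V_i^\pi(y)\Big].$$
Player $i$ is *satisfied* if $\pi_i$ is a best response from every state. Equivalently, each $\pi_i(x)$ is supported on the maximizers of $Q_i^\pi(x)$. An *equilibrium* is a profile at which all players are satisfied. A *group set* $P$ is a partition of $I$.

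**Definition 1.** *A map $f:\Pi\to\Pi$ is a $P$-rule if $f_p(\pi)=\pi_p$ whenever $p\in P$ and all members of $p$ are satisfied at $\pi$.*

These are exactly the maps whose orbits are grouped satisfaction paths in the sense of [5].

**Definition 2.** *An equilibrium $e$ is exponentially stable under $f$ if there are $C$ and $\theta<1$ such that $\|f^t(\pi)-e\|\le C\theta^t\|\pi-e\|$ for all $t\ge0$ and all $\pi$ near $e$.*

**Definition 3.** *Player $i$ runs projected $Q$-ascent with step $\eta>0$ if $f_i(\pi)(x)=\mathrm{Proj}(\pi_i(x)+\eta Q_i^\pi(x))$ for all $x$, where $\mathrm{Proj}$ is Euclidean projection onto $\Delta$.*

This update leaves a player in place exactly when she is satisfied.

Let $T\cong\mathbb R^m$ be the space of vectors in $\mathbb R^{m+1}$ with zero sum, with a fixed orthonormal basis. Let $v_{i,x}(\pi)$ be the orthogonal projection of $Q_i^\pi(x)$ onto $T$. A profile $e$ is *completely mixed* if all its entries are positive. Such a profile is an equilibrium exactly when $v(e)=0$.

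**Definition 4.** *The Jacobian of a completely mixed equilibrium $e$ is the $d\times d$ matrix $J=Dv(e)$.*

A group $p$ of $c$ players controls $k=cm|X|$ coordinates. Put $r_{i,x}(\pi)=\mathrm{Proj}(\pi_i(x)+Q_i^\pi(x))-\pi_i(x)$. For $K\in\mathbb R^{k\times k}$, consider
$$f_p(\pi)=\mathrm{Proj}\big(\pi_p+Kr_p(\pi)\big), \tag{1}$$
where the projection acts on each simplex. This rule respects Definition 1, and its only inputs are the members' policies and $Q$-values.

Near a completely mixed equilibrium we have $r=v$. If $p$ uses (1) and the others run projected $Q$-ascent with step $\eta$, then $f$ is analytic there and
$$Df(e)=\mathrm{Id}+\mathrm{diag}(K,\eta\,\mathrm{Id})\,J. \tag{2}$$

## 3 STABLE SATISFACTION PATH THEORY

All proofs are in the appendices.

**Theorem 1.** *In a Markov game $G$, suppose that every group in $P$ is a single player and that the equilibrium $e$ is not pure. Then $e$ is not exponentially stable under any $P$-rule that is differentiable at $e$.*

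Theorem 1 is the classical trace obstruction (compare [7, 12]). Here it follows from the win-stay constraint alone, even if each player knows the whole game and coordinates her updates across states.

**Theorem 2.** *Suppose that some group in $P$ has at least two players, and fix $\rho$ and $(\gamma_i)$. Then for almost all rewards, each completely mixed equilibrium is exponentially stable under some $P$-rule that is analytic near it.*

One pair thus removes the obstruction, however many players there are. However, the rule prescribes step sizes for every outsider, and some may be negative. The main results concern outsiders whose behavior cannot be designed.

**Theorem 3.** *Let $p$ be a group of $c\ge2$ players with*
$$n<c^2m|X|,$$
*and fix $\rho$ and $(\gamma_i)$. For almost all rewards, the following holds for every completely mixed equilibrium $e$ and every $\eta>0$. If the other players run projected $Q$-ascent with step $\eta$, then $K$ in (1) can be chosen to give $Df(e)$ any prescribed monic real characteristic polynomial of degree $d$. In particular, for some $K$, the equilibrium is exponentially stable and*
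$$\|f^d(\pi)-e\|\le C\|\pi-e\|^2$$
*for some $C$ and all $\pi$ near $e$.*

The resulting satisfaction paths come within $\epsilon$ of $e$ in $O(d\log\log(1/\epsilon))$ steps from any nearby start. With two actions and one state, any group of more than $\sqrt n$ players suffices. With two actions and 100 states, one pair suffices against 397 outsiders.

For a small example, take three-player matching pennies [8], scaled so that $v(e+u)=(u_2,u_3,-u_1)$. Let $\eta=1$ and $p=\{1,2\}$. Then
$$K=\begin{pmatrix}4&3\\-3&-2\end{pmatrix}\quad\text{gives}\quad Df(e)=\begin{pmatrix}1&4&3\\0&-2&-2\\-1&0&1\end{pmatrix},$$
whose cube is zero. Since $f$ is affine near $e$, every nearby path reaches $e$ in three steps.

**Theorem 4.** *Let $p$ be a group of $c\ge2$ players with*
$$n>c^2m|X|,$$
*and fix $\gamma_i\in(0,1)$. There is a nonempty open set of pairs $(\rho,g)$ whose games have a completely mixed equilibrium $e$ with the following property. Let $p\in P$, and let $f$ be any $P$-rule, differentiable at $e$, in which the players outside $p$ run projected $Q$-ascent with any common step $\eta>0$. Then $Df(e)$ has an eigenvalue of modulus greater than one, so $e$ is not exponentially stable.*

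Theorem 4 shows that the threshold in Theorem 3 is sharp in $c$, $m$ and $|X|$, apart from the case of equality. It covers all differentiable rules for the group, including those not of the form (1), and arbitrarily slow outsiders.

## 4 CONCLUSION

The choice of groups does not affect the existence of satisfaction paths in Markov games, but it governs their stability. For differentiable memoryless rules and completely mixed equilibria, *a*) singletons never achieve exponential stability, *b*) one pair generically does if every rule can be designed, and *c*) against projected $Q$-ascent the threshold is $n=c^2m|X|$. These results are local, and the stabilizing matrices are computed from the whole game. Whether a group can learn such a matrix, and what happens exactly at the threshold, are not settled here.

## A PROOF OF THEOREM 1

Let $T_e\ne0$ be the tangent space of the smallest face of $\Pi$ containing $e$. For $u\in T_e$, the profiles $e\pm tu$ lie in $\Pi$ for small $t$. Each coordinate of $f$ outside the support of $e$ is nonnegative and vanishes at $e$, so its derivative along $u$ is zero. Hence $Df(e)$ preserves $T_e$.

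Suppose that $u\in T_e$ moves only player $i$. She still uses only maximizers of $Q_i^e$, so her values and $Q$-values do not change, and she stays satisfied. Thus $f_i(e+tu)=e_i+tu_i$.

The diagonal player blocks of $Df(e)|_{T_e}$ are therefore identities. Its trace is $\dim T_e$, so its spectral radius is at least one. By the chain rule, exponential stability would give $\|Df(e)^tu\|\le C\theta^t\|u\|$ on $T_e$, a contradiction. ∎

## B GENERICITY AND PROOF OF THEOREM 2

Index the coordinates by $(i,x,a)$ with $1\le a\le m$. A *layer* consists of the $n$ coordinates with a given $(x,a)$. Let $\mathcal D$ be the space of matrices that are block diagonal by layers and have zero diagonal.

Call a semialgebraic property of matrices *generic through $J_0$* if, in every linear space of matrices containing $J_0$, it holds outside a proper algebraic subset.

**Lemma 1.** *Fix $\rho$ and $(\gamma_i)$. If a property is generic through some $J_0\in\mathcal D$, then for almost all rewards it holds for the Jacobian of every completely mixed equilibrium.*

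*Proof.* Let $N$ be the dimension of the reward space. Fix a completely mixed $e$, and write $\hat s_i=s_i-e_i(x)$ in state $x$. Both $v(e)$ and $Dv(e)$ are linear in $g$.

The rewards $g_i(x,s)=\langle u_{i,x},\hat s_i\rangle$ give $V^e=0$ and $v(e)=u$, for any $u\in\mathbb R^d$. Hence $L_e=\{g:v(e)=0\}$ has dimension $N-d$. The rewards
$$g_i(x,s)=\sum_{j\ne i}\big\langle\hat s_i,(J_0)_{(i,x),(j,x)}\hat s_j\big\rangle$$
give $V^\pi=O(\|\pi-e\|^2)$, so they lie in $L_e$ and have Jacobian $J_0$. The property therefore fails only within a proper algebraic subset of $L_e$.

The pairs $(e,g)$ with $g\in L_e$ at which it fails form a semialgebraic set of dimension less than $d+(N-d)$. Its projection to the reward space is null. ∎

*Proof of Theorem 2.* Let players 1 and 2 share a group. Order the coordinates by layer and then by player. Let the permutation matrix $U$ swap these two players in every layer.

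Choose $J_0$ so that each layer of $UJ_0$ is $(1)\oplus B$, where $B$ is tridiagonal with diagonal $(1,0,\dots,0)$ and ones beside the diagonal. Then $J_0\in\mathcal D$, and all leading principal minors of $UJ_0$ are $\pm1$. By Lemma 1, for almost all rewards the leading principal minors of $UJ$ are nonzero.

The Fisher–Fuller theorem [4] states that, for a real matrix $A$ with nonzero leading principal minors, there is a real diagonal $D$ such that all eigenvalues of $DA$ are real and negative. Apply it to $UJ$. Since $DU$ is block diagonal by groups, $f(\pi)=\mathrm{Proj}(\pi+\delta DUr(\pi))$ is a $P$-rule. It is analytic near $e$, and $Df(e)=\mathrm{Id}+\delta DUJ$ has spectral radius below one for small $\delta>0$. ∎

## C PROOF OF THEOREM 3

Let $p$ also denote the group's $k$ coordinates, listed first, and let $q$ denote the rest. Write $E_p,E_q$ for the coordinate projections, and put $J_p=E_pJ$ and $J_q=E_qJ$. Let $R_j$ be the space of real polynomials in $\lambda$ of degree at most $j$. For $Y=[Y_1\ Y_2]\in\mathbb R^{k\times2k}$, set
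$$M(\lambda)=\begin{pmatrix}\lambda E_p\\J_p\end{pmatrix},\qquad W_Y(\lambda)=\begin{pmatrix}YM(\lambda)\\\lambda E_q-J_q\end{pmatrix},\qquad\Phi_Y=\det W_Y\in R_d.$$
The coefficient of $\lambda^d$ in $\Phi_Y$ is $\det Y_1$. When it is nonzero,
$$\Phi_Y=\det Y_1\cdot\det\big(\lambda-\mathrm{diag}(K,\mathrm{Id})J\big),\qquad K=-Y_1^{-1}Y_2. \tag{3}$$

Call $J$ *assignable* if every monic real polynomial of degree $d$ is the characteristic polynomial of $\mathrm{diag}(K,\mathrm{Id})J$ for some real $K$. This property is semialgebraic.

A *certificate* for $J$ is a vector $z\in R_{k-2}^d$ with $(\lambda E_q-J_q)z=0$, such that:

(a) The map $\zeta\mapsto(\lambda E_q-J_q)\zeta$ from $R_{k-2}^d$ to $R_{k-1}^{d-k}$ is onto.

(b) The entries of $z_p$ span $R_{k-2}$, and so do the entries of $J_pz$.

(c) For every $\mu\in\mathbb C$, the equations
$$\mu\xi_p=\ell(z_p),\qquad(\mu E_q-J_q)\xi=\ell(z_q),\qquad J_p\xi=0$$
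force $\xi=0$ and $\ell=0$. Here $\xi\in\mathbb C^d$, and $\ell:R_{k-2}\to\mathbb C$ is a linear map applied entrywise.

**Lemma 2.** *If $J_0$ has a certificate, then assignability is generic through $J_0$.*

*Proof.* First take $J=J_0$. By (b), the $2k$ entries of $Mz$ span $R_{k-1}$. Let the rows of $Y$ be a basis of the $k$-dimensional space of linear relations among them, and put $W=W_Y$. Then $Wz=0$, so $\Phi_Y=0$. By dimension, the complex kernel of $Y$ consists of the vectors $L(Mz)$, where $L:R_{k-1}\to\mathbb C$ is linear. We extend such maps to complex polynomials.

*Step 1: the rank of $W$.* Suppose that $W(\mu)\zeta=0$. Then $M(\mu)\zeta=L(Mz)$ for some $L$. The pair
$$\xi=\zeta-L(z),\qquad\ell(h)=L((\lambda-\mu)h)$$
solves the equations in (c), so it vanishes. Thus $L$ is a multiple of evaluation at $\mu$, and $\zeta\in\mathbb Cz(\mu)$. Hence $W(\mu)$ has rank $d-1$ for every $\mu\in\mathbb C$.

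The coefficient of $\lambda$ in $W$ is singular because $\Phi_Y=0$. A vector $\zeta$ in its kernel has $\zeta_q=0$ and $(\zeta_p,0)=L(Mz)$ for some $L$. By (b), $L$ vanishes on $R_{k-2}$, which leaves one dimension. So this coefficient also has rank $d-1$.

*Step 2: the adjugate.* The entries of $z$ are coprime, so $\operatorname{adj}W=zw^\top$ for a real polynomial vector $w$. By Step 1, $w$ has no complex zero and $\operatorname{adj}W$ has degree exactly $d-1$. Therefore $w$ has degree $d-k+1$, and it is a left kernel vector of $W$ of least degree.

The coefficient vectors of a least-degree nonzero polynomial kernel vector of a matrix pencil are linearly independent [6, Ch. XII, §3]. Hence the entries of $w$ span $R_{d-k+1}$, and
$$\{w^\top h:h\in R_{k-1}^d\}=R_d. \tag{4}$$

*Step 3: the derivative.* The derivative of $Y\mapsto\Phi_Y$ in direction $Z$ is $w_p^\top ZMz$. As $Z$ varies, $ZMz$ ranges over all of $R_{k-1}^k$. Given $h\in R_{k-1}^d$, condition (a) provides $\zeta\in R_{k-2}^d$ with $(h-W\zeta)_q=0$. Since $w^\top W=0$, we have $w^\top h=w_p^\top(h-W\zeta)_p$. By (4), the derivative is onto $R_d$.

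*Step 4: other matrices.* Let $J$ vary in a linear space containing $J_0$. By (a) and Cramer's rule, $z$ extends to a solution $z(J)\in R_{k-2}^d$ of $(\lambda E_q-J_q)z=0$ that is rational in $J$ and regular at $J_0$. The coefficient matrix of $Mz$ has full column rank at $J_0$, so $Y$ extends to a rational matrix of relations $Y(J)$ in the same way.

Then $\Phi_{Y(J)}=0$. Some maximal minor of the derivative at $Y(J)$ is a rational function of $J$ that is nonzero at $J_0$. So outside a proper algebraic subset, $Y\mapsto\Phi_Y$ is a submersion at one of its zeros, and its image contains a neighborhood of $0$. This neighborhood contains a nonzero multiple of every monic polynomial of degree $d$. By (3), $J$ is assignable. ∎

**Lemma 3.** *If $c\ge2$ and $n<ck$, then some matrix in $\mathcal D$ has a certificate.*

*Proof.* We build a matrix that is block diagonal by layers, and clear its diagonal at the end.

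*Step 1: the outsiders' rows.* Choose reals $\alpha_j$, $j\in q$, with sum zero in each layer. If $n-c\ge2$, take them nonzero and distinct across all of $q$. If $n-c=1$, they are all zero. Choose distinct reals $\tau_r$, $r\in p$, different from all $\alpha_j$, and put
$$z_r=(\lambda-\tau_r)^{k-2}.$$
By the Vandermonde determinant, any $k-1$ of these polynomials form a basis of $R_{k-2}$.

Work in one layer, and call its group coordinates $1,\dots,c$. The hypothesis gives
$$n-c\le(2k-3)+(c-2)(k-1).$$
So we can label each outsider coordinate $j$ with some $r\in\{2,\dots,c\}$, using label 2 at most $2k-3$ times and every other label at most $k-1$ times. For $j$ with label $r$, define
$$(J\zeta)_j=\alpha_j\zeta_j+z_r(\alpha_j)\zeta_1-z_1(\alpha_j)\zeta_r,\qquad z_j=\frac{z_r(\alpha_j)z_1-z_1(\alpha_j)z_r}{\lambda-\alpha_j}.$$
Each $z_j$ is a polynomial, and $(\lambda E_q-J_q)z=0$.

To verify (a), fix a target $h$. Equation $j$ can be solved for $\zeta_j\in R_{k-2}$ exactly when
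$$(z_1\zeta_r-z_r\zeta_1)(\alpha_j)=h_j(\alpha_j).$$
The polynomials $z_1,z_2$ are coprime of degree $k-2$, so $z_1\zeta_2-z_2\zeta_1$ ranges over $R_{2k-4}$. Interpolation therefore solves the equations with label 2. For each other label $r$, interpolate with $\zeta_r$, using $z_1(\alpha_j)\ne0$.

*Step 2: the group's rows.* Let $C=J_p$ range over the space $\mathcal C$ of complex $k\times d$ matrices whose rows are supported in their own layers. Let $A$ be $J$ with its $p$-rows set to zero. Its spectrum is $\Lambda=\{0\}\cup\{\alpha_j\}$, and the equations in (c) read
$$(\mu-A)\xi=\ell(z),\qquad C\xi=0.$$

Suppose that $\mu\notin\Lambda$. Eliminating $\xi$ gives $C(\mu-A)^{-1}\ell(z)=0$, a $k\times(k-1)$ system in $\ell$. Let $D_r$ be its minor omitting row $r$, a polynomial in $C$. At $C=E_p$ the equations are $\ell(z_r)/\mu=0$, so every $D_r$ is a nonzero polynomial. Since $D_r$ does not involve row $r$ of $C$, these minors have no common factor. Their common zeros thus have codimension at least two.

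It follows that the pairs $(\mu,C)$ with $\mu\notin\Lambda$ that violate (c) form a set of dimension at most $\dim\mathcal C-1$. Its projection lies in a proper algebraic subset of $\mathcal C$.

For each of the finitely many $\mu\in\Lambda$, condition (c) is Zariski open in $C$, so one example suffices.

- If $\mu=0$, then $\ell(z_p)=0$, so $\ell=0$. By (a), evaluated at $\lambda=0$, the matrix $J_q$ has full row rank. Choose $C$, layer by layer, to make $J$ invertible.
- If $\mu=\alpha_j\ne0$, take $C=E_p$, with one row in the layer of $j$ replaced by the functional $\xi\mapsto\xi_j$. The other $k-1$ rows force $\ell=0$. The kernel of $\mu-A$ is the $j$th coordinate axis, so the replaced row forces $\xi=0$.

Condition (b) and invertibility of the block $J_{pp}$ are also Zariski open, and they hold at $C=E_p$. Since real points are Zariski dense, some real $C$ meets all these conditions.

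*Step 3: the diagonal.* The existence of a certificate is unaffected by a change of basis among the $q$-coordinates, or by left multiplication of $J_p$ by an invertible matrix. In each layer, change basis to turn $\mathrm{diag}(\alpha_j)$ into its companion matrix. That matrix has zero diagonal because the $\alpha_j$ sum to zero. Then multiply $J_p$, layer by layer, to turn each block of $J_{pp}$ into a cyclic permutation of the $c\ge2$ coordinates. The result lies in $\mathcal D$. ∎

*Proof of Theorem 3.* The hypothesis is $n<ck$. By Lemmas 1–3, for almost all rewards every completely mixed equilibrium has an assignable Jacobian. By (2),
$$Df(e)=\mathrm{Id}+\eta\,\mathrm{diag}(K/\eta,\mathrm{Id})J,$$
so its characteristic polynomial can be prescribed. Choose $\lambda^d$. Then $e$ is exponentially stable and $D(f^d)(e)=0$. Taylor's theorem gives the quadratic estimate. ∎

## D PROOF OF THEOREM 4

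Call a $d\times d$ matrix *admissible* if it meets two conditions:

1. An entry is zero whenever its row and column belong to the same player.
2. For each player $i$ and state $y$, the submatrix formed by the rows of $i$ outside state $y$ and all columns in state $y$ has rank at most one.

**Lemma 4.** *If all $\gamma_i>0$, every admissible $J$ is the Jacobian of the uniform profile $e$ in some game that has a positive kernel and has $e$ as an equilibrium.*

*Proof.* For $x\ne y$, write $J_{(i,x),(\cdot,y)}=u^i_{xy}(w^i_y)^\top$, where $u^i_{xy}\in T$ and $w^i_y$ vanishes on player $i$. Define $u^i_{xx}$ by $\sum_yu^i_{xy}=0$, and put $B^i_x=J_{(i,x),(\cdot,x)}-u^i_{xx}(w^i_x)^\top$. With $\hat s=s-e(x)$ and small $\epsilon>0$, set
$$\rho(y\mid x,s)=\frac1{|X|}+\epsilon\sum_i\langle u^i_{xy},\hat s_i\rangle,\qquad g_i(x,s)=\langle\hat s_i,B^i_x\hat s\rangle+\frac{\langle w^i_x,\hat s\rangle}{\epsilon\gamma_i}.$$
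Transitions under $e$ are uniform. Hence, for $\pi=e+h$,
$$V_i^\pi(y)=\frac{\langle w^i_y,h(y)\rangle}{\epsilon\gamma_i}+\kappa_i(h)+O(\|h\|^2),$$
where $\kappa_i(h)$ does not depend on $y$. This term cancels in
$$v_{i,x}(\pi)=B^i_xh(x)+\epsilon\gamma_i\sum_yu^i_{xy}V_i^\pi(y)=(Jh)_{i,x}+O(\|h\|^2).\qquad∎$$

Let $\mathcal U$ be the set of $J$ such that, for every real $Y$ of rank $k$, the polynomial $\Phi_Y$ is nonzero and has a root with positive real part. Row operations on $Y$ only rescale $\Phi_Y$, so $Y$ may be restricted to the compact set of matrices with orthonormal rows. By continuity of roots, $\mathcal U$ is open.

**Lemma 5.** *If $c\ge2$ and $n>ck$, then $\mathcal U$ contains an admissible matrix.*

*Proof. Step 1: coordinates.* Number the states $0,\dots,|X|-1$. Number the group's coordinates $0,\dots,k-1$ so that coordinate $r$ lies in state $r\bmod|X|$ and the owners $o(r)\in p$ satisfy $o(0)\ne o(1)$. For a vector $\zeta$, denote these entries, in order, by
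$$a_0,\ a_{k-1},\ a_1,\ a_2,\ \dots,\ a_{k-2}.$$

Name $c(k-1)$ outsiders by pairs $(t,i)$, where $0\le t\le k-2$ and $i$ is a member of the group. For $0\le r\le k-1$ and $0\le j\le k-2$, let $\xi_{r,j}$ be an entry in state $r\bmod|X|$ owned by outsider
$$\big((r+j)\bmod(k-1),\ o(r)\big).$$
This uses exactly $m$ coordinates of each named outsider in each state. There remain $n-ck\ge1$ spare outsiders.

*Step 2: the matrix.* Put
$$\psi_0=-\xi_{0,k-2}-k\,a_{k-1},\qquad\psi_r=-\xi_{r,k-2}\quad(1\le r\le k-1),$$
$$\sigma_{r,j}=\binom kj a_{r+j}+\binom k{j+1}\psi_{r+j+1-k}\qquad(0\le j\le k-1),$$
where terms with indices out of range are zero. Note that $\xi_{r,k-2}+\sigma_{r,k-1}=0$ for every $r$.

Define $J^0\zeta$ to equal $\psi_r$ at group coordinate $r$, to equal $\xi_{r,j-1}+\sigma_{r,j}$ at the coordinate of $\xi_{r,j}$, and to vanish at the spare coordinates.

We check admissibility. The group's rows have a single nonzero entry in a group column, in row 0 and column 1, and $o(0)\ne o(1)$. Their other entries stay within a state.

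A row of outsider $(t,i)$ involves only outsiders whose first index is $t-1$ modulo $k-1$. This gives condition 1 when $k\ge3$. When $k=2$, the only entry between outsiders links $\xi_{1,0}$ to $\xi_{0,0}$, and these have different owners.

For condition 2, assume $|X|\ge2$. If $t\ge1$, the only columns that outsider $(t,i)$ uses across states are $a_t$ and $\xi_{t,k-2}$. They lie in states $t+1$ and $t$ modulo $|X|$. If $t=0$, the only such columns are $a_{k-1}$ and $\xi_{0,k-2}$, in states 1 and 0, because $a_0$ is used only within state 0. So each player uses at most one column of each state from outside that state.

*Step 3: no $\Phi_Y$ vanishes.* Suppose that $\Phi_Y=0$ at $J^0$, with $Y$ of rank $k$. For real $\mu\ne0$, take a real $\zeta\ne0$ with $W_Y(\mu)\zeta=0$. Its spare entries vanish, and
$$\mu\xi_{r,j}=\xi_{r,j-1}+\sigma_{r,j}\qquad(0\le j\le k-2). \tag{5}$$
Let
$$(\varphi_0,\dots,\varphi_{2k-1})=(\mu a_0,\dots,\mu a_{k-1},\psi_0,\dots,\psi_{k-1}),$$
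which is a fixed permutation of $M(\mu)\zeta$. If $\varphi=0$, then (5) gives $\zeta=0$. Hence $\varphi\ne0$.

Multiply (5) by $\mu^j$ and sum over $j$. Using $\xi_{r,k-2}=-\sigma_{r,k-1}$, we obtain $\sum_{j=0}^{k-1}\mu^j\sigma_{r,j}=0$. Multiplying by $\mu$ gives
$$\sum_{j=0}^k\binom kj\mu^j\varphi_{r+j}=0\qquad(0\le r\le k-1).$$

View $\varphi$ as the functional $\theta^j\mapsto\varphi_j$ on polynomials in $\theta$ of degree below $2k$. It annihilates the $k$-dimensional space of multiples of $(1+\mu\theta)^k$. It also annihilates the $k$-dimensional space $H$ given by the correspondingly permuted rows of $Y$. As $\varphi\ne0$, these two spaces intersect nontrivially.

Thus $H$ contains a nonzero polynomial vanishing to order at least $k$ at $-1/\mu$, and the Wronskian of a basis of $H$ vanishes there. This holds for every $\mu\ne0$, while $H$ does not depend on $\mu$. That is impossible, because linearly independent polynomials have a nonzero Wronskian.

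*Step 4: a root that the group cannot move.* Let $\zeta_*$ be a spare entry in state 0. The row of $J^0$ at $\xi_{0,0}$ is $a_0$. Define $J^\delta$ by changing this row to $a_0+\delta\zeta_*$, and the row at $\zeta_*$ to $\delta^3\xi_{0,0}-\delta a_0$. The new entries link different players within state 0, so $J^\delta$ is admissible.

The functional $\omega(\zeta)=\zeta_*+\delta\xi_{0,0}$ involves only outsiders and satisfies $\omega J^\delta=\delta^2\omega$. Hence the rows of $\delta^2E_q-J^\delta_q$ are dependent, and $\Phi_Y(\delta^2)=0$ for every $Y$. For small $\delta>0$, Step 3 and compactness show that $\Phi_Y\ne0$ for all $Y$ of rank $k$. Thus $J^\delta\in\mathcal U$. ∎

*Proof of Theorem 4.* Take the matrix from Lemma 5, and add a small multiple of the permutation matrix that cycles the players in each layer. The sum is admissible and stays in $\mathcal U$. It is invertible for all but finitely many multiples.

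Realize such an invertible matrix by Lemma 4. By the implicit function theorem, every nearby pair $(\rho,g)$ has a completely mixed equilibrium $e$ with invertible Jacobian $J\in\mathcal U$.

Near $e$, the set $\{v_p=0\}$ is a manifold with tangent space $\ker J_p$ at $e$. The group is satisfied on this manifold, so $f_p(\pi)=\pi_p$ there. It follows that $Df_p(e)-E_p=KJ_p$ for some $K$, and (2) holds.

By (3) with $Y=[\mathrm{Id}\ \ {-K/\eta}]$, the matrix $\mathrm{diag}(K/\eta,\mathrm{Id})J$ has an eigenvalue $\mu$ with positive real part. Then $1+\eta\mu$ is an eigenvalue of $Df(e)$ of modulus greater than one. As in Appendix A, this excludes exponential stability. ∎
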